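# Locality of Graph Transformers with Spectral Positional Encodings

Claude

*Autonomous unpublished manuscript*

## Abstract

Message-passing networks of bounded depth are local algorithms, which limits how well they solve combinatorial problems on random graphs. Graph Transformers (GTs) seem to escape this limit in two ways: attention is global, and Laplacian eigenvectors depend on the whole graph. We prove that on random $d$-regular graphs neither helps. For every $d\ge3$ and every locally scored objective, the best value of bounded-size GTs with eigenvector positional encodings (PEs) equals that of local algorithms. In particular, for large $d$ their independent sets are at most half-optimal. This holds when the PE mixes all eigenvectors with random signs, and also when an all-powerful adviser supplies a bounded number of approximate eigenvectors. We show that GTs *inherit* locality from their PEs, and that these PEs converge to Gaussian processes on the infinite tree. Along the way we prove that approximate eigenvectors with different eigenvalues are jointly Gaussian, answering a question of Backhausz and Szegedy.

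## 1 Introduction

Graph neural networks (GNNs) have been proposed as solvers for maximum independent set and Max-Cut, with random regular graphs as a standard benchmark [19]. Their performance there has been disputed [2]. Gamarnik [10] supplied a theoretical limit: a GNN of bounded depth is a local algorithm, and local algorithms find independent sets of at most half the optimal size when the degree is large [16].

That argument does not apply to Graph Transformers. A GT lets every node attend to every other, and it usually receives Laplacian eigenvectors as PEs [7, 17]. Eigenvectors are not local functions of the graph, and the gaps between their eigenvalues vanish as the graph grows. To our knowledge, it has remained open whether such models can outperform local algorithms.

We approach this question through an idea of Porras-Valenzuela et al. [15]. In a graph limit, attention becomes an integral against the distribution of node states, so a GT inherits size-transferability from its PE. We use the same mechanism to inherit a limitation.

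- **[C1]** If a PE has the local statistics of a local algorithm, so does the output of any bounded-size GT built on it, even with weights fitted to the instance (Theorem 1). Such GTs cannot beat local algorithms on any locally scored objective (Corollary 2).

The main work is to verify this hypothesis for eigenvectors.

- **[C2]** Any bounded number of approximate eigenvectors, chosen adversarially at arbitrary frequencies, is asymptotically jointly Gaussian and independent of the node features (Theorem 3). A PE that mixes any number of eigenvectors with random signs is also asymptotically Gaussian (Theorem 4).

We then give two applications.

- **[C3]** These GTs are at most half-optimal for independent sets (Corollary 5). GTs with the lowest Laplacian eigenvectors are size-transferable on random regular graphs, although the eigengap tends to zero (Corollary 6).

## 2 Related Work

**Barriers and limits.** Barriers are known for local algorithms [11, 16], bounded-depth GNNs [10] and low-degree polynomials [20]. Adversarially chosen approximate eigenvectors lie outside these classes. Adam-Day et al. [1] prove convergence laws for networks with global attention and random-walk encodings. The eigenvector bound of [15] concerns manifolds and requires an eigengap.

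**Gaussian waves.** Backhausz and Szegedy [3] prove that approximate eigenvectors of random regular graphs are locally Gaussian. They ask whether several of them are jointly Gaussian, and prove this when the eigenvalues are close. That case already handles the lowest $K$ eigenvectors in Theorem 3, apart from independence of the features. Dembo and McKenzie [6] extend the single-frequency result to other graph models. He, Huang and Yau [14] identify the variance for extreme eigenvectors.

The closest result to Theorem 3 is by He, Huang and Wang [13]. They show that mixed fourth moments of *exact bulk* eigenvectors on a *star* are Gaussian, including at different eigenvalues. Theorem 3 gives the full joint law on every ball, for approximate eigenvectors anywhere in the spectrum, including its two edges.

**Borrowed tools.** We take the star–edge counting argument and the heat-flow strategy from [3]; see also Bowen [4]. The smoothing noise appears in [6, 13], and [13] contains a limiting version of Lemma C.1. Approximating Gaussian waves by filtered white noise is due to [5]. The main new step is the equality analysis in Lemma C.5, which treats all frequencies at once.

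## 3 Graph Transformers with Spectral Positional Encodings

**Preliminary notation.** Fix $d\ge3$. Let $G$ be a uniformly random simple $d$-regular graph on $n$ nodes, with adjacency matrix $A$. The Laplacian $d\,\mathrm{Id}-A$ has the same eigenvectors. Put $J=[-2\sqrt{d-1},2\sqrt{d-1}]$. By Friedman's theorem [8], with probability tending to one, every eigenvalue of $A$ except the largest is within $o(1)$ of $J$.

A signal $x\in\mathbb R^{n\times K}$ has rows $x_v$ and norm $\|x\|_n^2=\frac1n\sum_v|x_v|^2$. Nodes carry i.i.d. feature vectors $\xi_v$, such as random identifiers, independent of $G$.

A GT with PE $x$ starts from $\mathbf h^0_v=(\xi_v,x_v)$ and applies $L$ layers

$$
\mathbf h^{\ell+1}_v=\Phi^\ell_\theta\big(\mathbf h^\ell|_{B_r(v)},\,\mathbf a^\ell_v\big),\qquad
\mathbf a^\ell_v=\frac{\sum_u e^{\langle \mathbf q_v,\mathbf k_u\rangle+b_{vu}}\,\mathbf v_u}{\sum_u e^{\langle \mathbf q_v,\mathbf k_u\rangle+b_{vu}}}. \tag{1}
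$$

Here $B_r(v)$ is the rooted ball of radius $r$, so $\Phi^\ell_\theta$ includes message passing, masked attention and feedforward blocks. The query, key and value are functions of the node's state and the weights $\theta$, and $b_{vu}$ is a relative bias. Several heads are allowed; we display one. The output $\mathbf p_v=\mathbf h_v^L$ is a probability vector over a finite set of labels.

### 3.1 Positional encodings with eigenvectors

Fix $K$, $M$ and a sequence $\delta_n\to0$.

**Definition 1 (Narrow-band PE).** A signal $x\in\mathbb R^{n\times K}$ is *narrow-band* if $\|x\|_n^2\le M$ and $\|Ax-x\Lambda\|_n\le\delta_n$ for some diagonal matrix $\Lambda$ with entries in $J$.

No restriction is placed on how $x$ is computed. For suitable $\delta_n$, its columns may be:

- any nonconstant unit eigenvectors, scaled by $\sqrt n$;
- near-optimal solutions of the spectral relaxation of Max-Cut;
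- any vectors of bounded norm in the span of the $o(n)$ lowest, or the $o(n)$ highest, nonconstant eigenvectors.

The last item covers truncated spectral filters applied to hidden states. Their outputs can be supplied at the input and carried forward until needed.

**Definition 2 (Full-spectrum PE).** Let $u_2,\dots,u_n$ be orthonormal eigenvectors orthogonal to the constants. Let $w_k\in\mathbb R^K$ depend arbitrarily on $(G,\xi)$, with $\sum_k|w_k|^2\le M$. With fresh independent uniform signs $\epsilon_k$, put

$$x_v=\sqrt n\sum_{k=2}^n\epsilon_k\,u_k(v)\,w_k .$$

This is the usual sign-flipped Laplacian PE followed by a linear layer, with no limit on the number of eigenvectors.

## 4 Locality Analysis of GTs via a Tree Perspective

### 4.1 Random graphs and tree limits

Let $T$ be the infinite $d$-regular tree, with root $o$ and balls $B_k=B_k(o)$. A graph sequence is *tree-like* if, for each $k$, only $o(n)$ nodes have a $k$-ball that is not a tree. Random regular graphs are tree-like in probability.

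A random covering map $\pi:T\to G$ sends $o$ to a uniform node and matches neighbors in uniformly random order. The *empirical process* $\mu_{G,x}$ is the law of $x\circ\pi$. It is invariant under the automorphisms of $T$.

We metrize weak convergence by $\operatorname{dist}(\mu,\mu')=\sum_j2^{-j}|\mu(\chi_j)-\mu'(\chi_j)|$. The *test functions* $\chi_j$ form a convergence-determining family. Each depends on finitely many vertices, is bounded by one, and is smooth with bounded derivatives.

### 4.2 Asymptotically local signals

A *local algorithm* computes each node's value by one isomorphism-invariant rule from i.i.d. seeds in a ball of fixed radius. Let $\mathcal L$ be the weak closure of the laws that local algorithms produce on $T$.

**Definition 3.** A random family $\mathcal X_n$ of signals is *asymptotically local* if, for some compact $\mathcal C\subset\mathcal L$,

$$\sup_{x\in\mathcal X_n}\operatorname{dist}(\mu_{G,x},\mathcal C)\to0\quad\text{in probability.}$$

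We call $\mathcal C$ a *limit set* of the family.

### 4.3 Asymptotically local Graph Transformers

**Assumption 1 (Bounded size).** The depth, widths, radius and number of heads are fixed, and $\theta$ ranges over a compact metric space. All maps are jointly continuous in $\theta$ and their inputs, and $\Phi^\ell_\theta$ is invariant under rooted isomorphisms. Queries, keys and values have norm at most a constant $\beta$.

**Assumption 2 (Relative biases).** We have $|b_{vu}|\le\beta$ and $n^{-2}\sum_{u,v}|b_{vu}|\le\delta_n$.

Layer normalization gives the norm bound in Assumption 1. Assumption 2 holds for biases built from clipped distances or fixed-length random walks, after subtracting their common value on distant pairs.

**Definition 4 (Tree Transformer).** For each layer and head, fix a probability measure $\nu$ on key–value pairs of norm at most $\beta$. Replace the attention in (1) by

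$$\mathbf a_v=\frac{\int e^{\langle\mathbf q_v,\mathbf k\rangle}\,\mathbf v\,d\nu(\mathbf k,\mathbf v)}{\int e^{\langle\mathbf q_v,\mathbf k\rangle}\,d\nu(\mathbf k,\mathbf v)}. \tag{2}$$

Let $\omega$ collect $\theta$ and these measures, and call the resulting network $N_\omega$. The parameter $\omega$ ranges over a compact space $\Omega$.

Equation (2) is the analogue of the manifold attention of [15]. It depends only on the state at $v$, so $N_\omega$ has radius $Lr$.

**Theorem 1 (Inheritance of locality).** *Under Assumptions 1 and 2, suppose a family of inputs is asymptotically local with limit set $\mathcal C$. Then the family of all GT outputs, over all these inputs, weights and biases, is asymptotically local with limit set $\{N_\omega\mu:\omega\in\Omega,\ \mu\in\mathcal C\}$.*

The proof is in Appendix B. The weights may be chosen after seeing the graph and the input, so training shared weights on the test instance is covered.

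A *locally scored objective* is an isomorphism-invariant function $U$ of a labeled ball of fixed radius. Let $\mathrm{Val}(\mathbf p)$ be the expected average of $U$ over nodes, when labels are sampled independently from the $\mathbf p_v$. Let $\mathrm{Loc}(U)$ be the supremum of $\mathbb E\,U$ over local algorithms on $T$.

**Corollary 2 (Optimization barrier).** *In the setting of Theorem 1, for every $\varepsilon>0$, with probability tending to one, every output satisfies*

$$\mathrm{Val}(\mathbf p)\le\mathrm{Loc}(U)+\varepsilon .$$

*Conversely, if $\xi_v$ is uniform on $[0,1]$, some fixed network without attention or PE has value at least $\mathrm{Loc}(U)-\varepsilon$ with probability tending to one.*

## 5 Convergence of Positional Encodings

Define the spherical function $\varphi_\lambda$ by

$$\varphi_\lambda(0)=1,\qquad\varphi_\lambda(1)=\lambda/d,\qquad(d-1)\varphi_\lambda(k+1)=\lambda\varphi_\lambda(k)-\varphi_\lambda(k-1).$$

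Write $|uv|$ for distance in $T$. Let $\mathcal G_M$ be the set of centered Gaussian processes with covariance

$$\mathbb E X_uX_v^\top=\int_J\varphi_\lambda(|uv|)\,d\nu(\lambda),$$

where $\nu$ is a positive semidefinite matrix-valued measure with $\operatorname{tr}\nu(J)\le M$. Write $\mathrm{iid}\otimes\mu$ for the process $\mu$ paired with independent i.i.d. features. By Lemma A.3, $\mathrm{iid}\otimes\mathcal G_M$ is a compact subset of $\mathcal L$.

### 5.1 Narrow-band Positional Encoding Convergence

A *Gaussian wave* with frequencies $\lambda_1,\dots,\lambda_K\in J$ is a centered Gaussian process with

$$\mathbb E X^j_uX^l_v=\Sigma_{jl}\,\varphi_{\lambda_j}(|uv|),\qquad \Sigma_{jl}=0\ \text{ whenever }\lambda_j\ne\lambda_l. \tag{3}$$

It is *standard* if $\Sigma=\mathrm{Id}$. Let $\mathcal W\subset\mathcal G_M$ be the compact set of waves with $\operatorname{tr}\Sigma\le M$.

**Theorem 3 (Joint Gaussianity).** *In probability,*

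$$\sup_{x\ \text{narrow-band}}\operatorname{dist}\big(\mu_{G,(\xi,x)},\ \mathrm{iid}\otimes\mathcal W\big)\to0 .$$

The proof is in Appendix C. Channels at separated frequencies are therefore asymptotically independent, however the adviser tries to correlate them.

### 5.2 Full-spectrum Positional Encoding Convergence

**Theorem 4.** *For a full-spectrum PE $x$, in probability,*

$$\operatorname{dist}\big(\mu_{G,(\xi,x)},\ \mathrm{iid}\otimes\mathcal G_{2M}\big)\to0 .$$

The proof is in Appendix D. Both PEs thus satisfy the hypothesis of Theorem 1. The resulting GTs can be simulated, in local statistics, by attention-free networks whose PE is a graph convolution of white noise.

**Remark (Both restrictions are needed).** Center the indicator vector of an optimal solution. It is a sum of $O(1/\delta)$ signals of bandwidth $\delta$, so Theorem 3 fails if the number of channels is unrestricted. It also has the form in Definition 2 for suitably chosen signs, so Theorem 4 fails for adversarial signs.

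## 6 Applications

### 6.1 Independent sets

**Corollary 5.** *For every $\varepsilon>0$ there is $d_0$ such that the following holds for $d\ge d_0$. Take a GT satisfying Assumptions 1 and 2, with either PE of Section 3.1. Sample its labels and turn them into an independent set by a fixed local repair rule. With probability tending to one, the set has at most $(1+\varepsilon)\frac{\log d}{d}\,n$ nodes.*

The maximum independent set has $(2+o_d(1))\frac{\log d}{d}\,n$ nodes [9].

### 6.2 Size-transferability without an eigengap

**Corollary 6.** *Fix a GT and its weights under Assumptions 1 and 2. Let the PE consist of the $K$ lowest nonconstant Laplacian eigenvectors, scaled by $\sqrt n$, with any signs. Then $\mu_{G,\mathbf p}$ converges in probability to a deterministic law. Hence the difference between its values on two random $d$-regular graphs tends to zero in probability as both sizes grow.*

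Both proofs are in Appendix E.

## 7 Conclusions

On random regular graphs, global attention and eigenvector PEs add no optimization power to bounded-size message passing with random features. Attention contributes only a finite list of global distributions. Eigenvectors contribute only Gaussian noise that a local filter can imitate.

## 8 Limitations

The results are asymptotic, give no rate, and concern regular graphs. They do not cover growing depth or weights, trainable per-node embeddings, or unclipped distance biases. Labels are decoded by sampling, since a hard threshold could read arbitrarily small perturbations planted by the adviser. We do not settle the case of a growing number of adversarial bands with vanishing total width. Theorem 4 uses the preprint [13], and Corollary 6 uses the preprint [14]. Theorems 1 and 3 use neither.

## References

1. S. Adam-Day, M. Benedikt, İ. İ. Ceylan, B. Finkelshtein. Almost surely asymptotically constant graph neural networks. NeurIPS, 2024.
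2. M. C. Angelini, F. Ricci-Tersenghi. Modern graph neural networks do worse than classical greedy algorithms in solving combinatorial optimization problems like maximum independent set. *Nature Mach. Intell.*, 2023.
3. Á. Backhausz, B. Szegedy. On the almost eigenvectors of random regular graphs. *Ann. Probab.*, 2019.
4. L. Bowen. The ergodic theory of free group actions: entropy and the f-invariant. *Groups Geom. Dyn.*, 2010.
5. E. Csóka, B. Gerencsér, V. Harangi, B. Virág. Invariant Gaussian processes and independent sets on regular graphs of large girth. *Random Struct. Algorithms*, 2015.
6. A. Dembo, T. McKenzie. The Gaussian wave for graphs of finite cone type. arXiv:2603.04386.
7. V. P. Dwivedi, X. Bresson. A generalization of transformer networks to graphs. 2020.
8. J. Friedman. A proof of Alon's second eigenvalue conjecture and related problems. *Mem. AMS*, 2008.
9. A. Frieze, T. Łuczak. On the independence and chromatic numbers of random regular graphs. *J. Combin. Theory B*, 1992.
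10. D. Gamarnik. Barriers for the performance of graph neural networks (GNN) in discrete random structures. *PNAS*, 2023.
11. D. Gamarnik, M. Sudan. Limits of local algorithms over sparse random graphs. *Ann. Probab.*, 2017.
12. D. Guo, S. Shamai, S. Verdú. Mutual information and minimum mean-square error in Gaussian channels. *IEEE Trans. Inf. Theory*, 2005.
13. Y. He, J. Huang, X. Wang. Bulk universality of random regular graphs. arXiv:2610.08127.
14. Y. He, J. Huang, H.-T. Yau. Gaussian waves and edge eigenvectors of random regular graphs. arXiv:2502.08897.
15. J. Porras-Valenzuela, Z. Wang, T. Shang, Y. Wang, A. Ribeiro. Size-transferability of graph transformers with convolutional positional encodings. arXiv:2602.15239.
16. M. Rahman, B. Virág. Local algorithms for independent sets are half-optimal. *Ann. Probab.*, 2017.
17. L. Rampášek et al. Recipe for a general, powerful, scalable graph transformer. NeurIPS, 2022.
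18. A. Rényi. On the dimension and entropy of probability distributions. *Acta Math. Acad. Sci. Hungar.*, 1959.
19. M. Schuetz, J. K. Brubaker, H. Katzgraber. Combinatorial optimization with physics-inspired graph neural networks. *Nature Mach. Intell.*, 2022.
20. A. Wein. Optimal low-degree hardness of maximum independent set. *Math. Stat. Learn.*, 2022.

## Appendix A. Preliminaries

The Kesten–McKay law $\rho$ has density $\frac{d\sqrt{4(d-1)-x^2}}{2\pi(d^2-x^2)}$ on $J$. It is the limiting eigenvalue distribution of every tree-like sequence. The adjacency operator $A_T$ of the tree satisfies $F(A_T)_{uv}=\int F(\lambda)\varphi_\lambda(|uv|)\,d\rho(\lambda)$ for continuous $F$.

For $\operatorname{Im}z>0$, let $\zeta$ be the root of $(d-1)\zeta^2-z\zeta+1=0$ with $|\zeta|<(d-1)^{-1/2}$. Then

$$(z-A_T)^{-1}_{uv}=g\,\zeta^{|uv|},\qquad g=\frac1{z-d\zeta}=\frac{\zeta}{1-\zeta^2}. \tag{4}$$

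In particular, all resolvent entries have modulus at most $2$.

**Lemma A.1.** *Let $X$ be an invariant, square-integrable process such that*

$$\sum_{u\sim v}X_u=\Lambda X_v\quad\text{for all }v, \tag{5}$$

*where $\Lambda$ is diagonal with entries $\lambda_j\in J$. Then $X$ is centered and has covariance (3).*

*Proof.* Taking means in (5) gives $(d-\lambda_j)\mathbb EX_o^j=0$. By invariance, $\mathbb EX_u^jX_v^l$ depends only on $|uv|$. Applying (5) in $u$ shows that it equals $\Sigma_{jl}\varphi_{\lambda_j}(|uv|)$. Applying (5) in $v$ shows that it equals $\Sigma_{jl}\varphi_{\lambda_l}(|uv|)$. At distance one these give $\Sigma_{jl}(\lambda_j-\lambda_l)=0$. ∎

**Lemma A.2.** *Let $G_n$ be tree-like, $x$ deterministic and $z$ i.i.d. over nodes.*

1. *Let $\chi$ be bounded, continuous and dependent on finitely many vertices. The mean of $\mu_{G_n,(z,x)}(\chi)$ is $(\mathrm{iid}\otimes\mu_{G_n,x})(\chi)+o(1)$, uniformly in $x$. A deviation of $\gamma$ from the mean has probability at most $2e^{-c_\chi\gamma^2n}$.*
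2. *Suppose $\mu_{G_n,x}\to\mu$, $z$ is standard Gaussian, and $F$ is continuous on $[-d,d]$. Then $\mu_{G_n,(x,F(A)z)}\to\mu\otimes\mathrm{law}(F(A_T)z)$ in probability. Different channels may use different $F$.*

*Proof.* The covering map is injective on a fixed ball with probability $1-o(1)$, which gives the mean. Changing one $z_v$ changes the statistic by $O(1/n)$, so McDiarmid's inequality applies. Part 2 follows from part 1 when $F$ is a polynomial. For general $F$, approximate by polynomials $P$ and use $\|(F-P)(A)z\|_n\le\sup|F-P|\,\|z\|_n$, together with the analogous variance bound on $T$. ∎

**Lemma A.3.** *The set $\mathrm{iid}\otimes\mathcal G_M$ is compact and contained in $\mathcal L$.*

*Proof.* The measures $\nu$ form a weakly compact set, and the covariance depends continuously on $\nu$. Since $\rho$ has full support in $J$, each $\nu$ is a weak limit of measures $P(\lambda)P(\lambda)^\top d\rho(\lambda)$ with $P$ a matrix polynomial. Such a measure corresponds to white noise filtered by $P(A_T)$, which is a local algorithm. ∎

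## Appendix B. Proofs of Graph Transformer Locality

### B.1 Proof of Theorem 1

Consider deterministic runs of the GT on tree-like graphs $G_n$, with inputs whose empirical processes converge to $\mu$. Let $\omega_n$ consist of the weights and the empirical key–value measures *of the actual run*. Suppose $\omega_n\to\omega$. We claim that

$$\mu_{G_n,\mathbf p}\to N_\omega\mu. \tag{6}$$

Without biases, the attention in (1) is exactly (2) with parameter $\omega_n$. With biases, it differs from (2) by at most $\frac Cn\sum_u|b_{vu}|$. This holds because $|e^b-1|\le e^\beta|b|$ and each denominator is at least $ne^{-\beta^2-\beta}$.

Fix $\Gamma$. Call a node *good* if its $Lr$-ball is a tree, all inputs in that ball have norm at most $\Gamma$, and all attention errors in that ball are at most $C\sqrt{\delta_n}$. By tree-likeness, tightness and Markov's inequality, the fraction of other nodes vanishes as $n\to\infty$ and then $\Gamma\to\infty$.

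The states used to compute the output at a good node stay in a compact set. Formula (2) is jointly continuous in $(\mathbf q_v,\nu)$. By uniform continuity, layer by layer, the output at good nodes differs from that of $N_\omega$ by $o(1)$, uniformly. The continuous mapping theorem gives (6).

The set $\{N_\omega\mu\}$ is a continuous image of $\Omega\times\mathcal C$, so it is compact. It lies in $\mathcal L$, because $N_\omega$ is continuous and has bounded radius.

Finally, choose events of probability tending to one on which the graphs are tree-like and the inputs approach $\mathcal C$, both uniformly. Any sequence of runs on these events has a subsequence to which (6) applies. This proves the uniform statement. ∎

### B.2 Proof of Corollary 2

Let $\widehat U$ be the expectation of $U$ under independent sampling of the labels. It is a bounded continuous function of finitely many probability vectors, and $\mathrm{Val}(\mathbf p)=\mu_{G,\mathbf p}(\widehat U)+o(1)$. Sampling is itself a local operation, so $\mu(\widehat U)\le\mathrm{Loc}(U)$ for every $\mu\in\mathcal L$. Theorem 1 gives the upper bound.

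For the converse, take a nearly optimal local rule with uniform seeds. Approximate it in $L^1$ by a continuous rule with values in the simplex, and average over the automorphisms of the ball. The result is one layer of the form (1) without attention. Lemma A.2 shows that it attains its tree value on $G$, up to $o(1)$. ∎

## Appendix C. Proof of Theorem 3

Call an invariant, square-integrable process $X$ *attainable* if it satisfies (5) and the following holds along a subsequence of $n$. There are sets $\mathcal E_n$ of graphs, and a signal $x(G)$ with $\|x(G)\|_n^2\le M$ for each $G\in\mathcal E_n$, such that:

- $\mathbb P(G\in\mathcal E_n)=e^{-o(n)}$;
- every sequence $G_n\in\mathcal E_n$ is tree-like and satisfies $\mu_{G_n,x(G_n)}\to\mathrm{law}(X)$.

We show that attainable processes are Gaussian. Counting gives a lower bound on how much information a noisy star carries about $X$. Estimation gives a matching upper bound, and equality forces Gaussianity.

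### C.1 Auxiliary lemmas

Fix an attainable $X$. Let $E_k$ be the set of vertices within distance $k$ of a fixed edge $e=E_0$. Note that $|B_{k+1}|-\frac d2|E_k|=1$. With $\mathsf h$ denoting differential entropy, put

$$S_k(W)=\mathsf h(W_{B_{k+1}})-\tfrac d2\,\mathsf h(W_{E_k}).$$

For $\eta>0$, let

$$P_j(x)=\frac{\alpha_j}{(x-\lambda_j)^2+\eta^2},$$

where $\alpha_j$ is chosen so that $\int P_j\,d\rho=1$. Let $Y^\eta$ be independent of $X$, with independent centered Gaussian components of covariance $P_j(A_T)$. Set

$$\mathsf s=\tfrac12\sum_j\int\log(2\pi eP_j)\,d\rho .$$

**Lemma C.1 (Entropy of the noise).** $S_0(Y^\eta)=\mathsf s$.

*Proof.* Both sides add over components and change equally under scaling. So take one component $Y$ with frequency $\lambda$, and replace $\alpha$ by $\eta$. Put $z=\lambda+i\eta$ and $\kappa=-\operatorname{Im}\zeta$. By (4), the covariance at distance $k$ is $c_k=-\operatorname{Im}(g\zeta^k)$. Hence

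$$c_0-c_2=\kappa,\qquad c_0\pm c_1=\frac{\kappa}{|1\mp\zeta|^2}.$$

The covariance on an edge therefore has determinant $\kappa^2/|1-\zeta^2|^2$.

On the star, the $d-1$ leaf directions with zero sum each have variance $\kappa$. The remaining block has determinant $\frac1d\det\operatorname{Cov}(Y_o,N)$, where $N=\sum_{u\sim o}Y_u-\lambda Y_o$. We have $\operatorname{Var}N=\eta-\eta^2c_0$ and $\operatorname{Cov}(Y_o,N)=-\eta\operatorname{Re}g$. Thus

$$\det\operatorname{Cov}(Y_o,N)=\eta\,(c_0-\eta|g|^2)=\eta|g|^2\big(\operatorname{Im}(1/g)-\eta\big)=d\,\eta|g|^2\kappa .$$

The star determinant is $\eta|g|^2\kappa^d$, and so

$$S_0(Y)=\tfrac12\log\big(2\pi e\,\eta\,|\zeta|^2|1-\zeta^2|^{d-2}\big).$$

It remains to use

$$\int\log(z-x)\,d\rho(x)=-\log\zeta-\tfrac{d-2}2\log(1-\zeta^2).$$

Both sides have derivative $g$ in $z$, and their difference vanishes at infinity. Taking real parts finishes the proof. ∎

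**Lemma C.2 (Counting).** *For $t>0$ and $k\ge0$, the process $W=\sqrt t\,X+Y^\eta$ satisfies $S_k(W)\ge\mathsf s$.*

*Proof.* **Step 1: a first-moment bound.** Let $Z$ be an invariant process with finitely many labels, and let $\mathrm H$ denote Shannon entropy. Let $\mathcal N(G)$ count the labelings of $G$ whose empirical law on $B_{k+1}$ is within $\varepsilon$ of that of $Z$ in total variation. We claim

$$\tfrac1n\log\mathbb E\big[\mathcal N(G)\mathbf 1_{\mathcal E_n}\big]\le \mathrm H(Z_{B_{k+1}})-\tfrac d2\mathrm H(Z_{E_k})+o_\varepsilon(1)+o(1). \tag{7}$$

Use the configuration model, in which $d$ numbered ports per node are matched uniformly. It is simple with probability bounded below. Conditioned on simplicity, it gives $G$ with independent uniform port orders.

Given a labeling, let $\tau(v)$ list the labels along nonbacktracking walks of length at most $k+1$ from $v$, in port order. Each node's port order affects $O(1)$ of these lists. So for a fixed labeled graph in $\mathcal E_n$, the empirical law of $\tau$ concentrates around the $B_{k+1}$-marginal of its empirical process. It therefore suffices to bound, in the unconditioned model, the expected number of labelings whose list law is within $2\varepsilon$ of $\mathrm{law}(Z_{B_{k+1}})$.

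There are polynomially many empirical laws $\nu$. Each is realized by at most $e^{n\mathrm H(\nu)}$ arrays $\tau$, and $\tau$ determines the labeling. The list $\tau(v)$ assigns to each port of $v$ a *type*, namely the labels on the two depth-$k$ half-trees at that edge. Matched ports must have reversed types $\vartheta$ and $\bar\vartheta$. If type $\vartheta$ occurs $n_\vartheta=dn\,\nu'(\vartheta)$ times, the number of such matchings is at most

$$\prod_{\vartheta\ne\bar\vartheta}\sqrt{n_\vartheta!}\ \prod_{\vartheta=\bar\vartheta}(n_\vartheta-1)!! .$$

By Stirling's formula, this is a fraction $\exp(-\frac{dn}2\mathrm H(\nu')+O(\log n))$ of all $(dn-1)!!$ matchings. The law $\nu'$ is a linear function of $\nu$, and it equals $\mathrm{law}(Z_{E_k})$ when $\nu=\mathrm{law}(Z_{B_{k+1}})$. Continuity of entropy gives (7).

**Step 2: many good signals.** For $G\in\mathcal E_n$, let $\tilde x$ have columns $\sqrt t\,x^j(G)+P_j(A)^{1/2}z^j$, with $z$ standard Gaussian. The log-density of $\tilde x$ at the sampled point is

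$$-\tfrac12\sum_j\log\det(2\pi P_j(A))-\tfrac12|z|^2=-n(\mathsf s+o(1))$$

in probability. By Lemma A.2, $\mu_{G,\tilde x}\to\mathrm{law}(W)$ in probability. Also $\|\tilde x\|_n^2\le M'$ with high probability, for a constant $M'$. The signals having these three properties therefore fill a set of Lebesgue volume at least $e^{n(\mathsf s-o(1))}$, uniformly over $\mathcal E_n$.

**Step 3: quantization.** For positive integers $a$ and $\ell$, let $Q(w)=\lfloor aw\rfloor$ on $[-\ell,\ell)^K$, and $Q(w)=*$ elsewhere. A signal with $\|\tilde x\|_n^2\le M'$ has $m\le M'n/\ell^2$ starred nodes. Its starred coordinates lie in a ball of radius $\sqrt{M'n}$ in $\mathbb R^{Km}$. Hence the signals that give any one labeling have volume at most

$$a^{-K(n-m)}\Big(\frac{2\pi eM'n}{Km}\Big)^{Km/2}\le e^{n(-K\log a+o_\ell(1))},$$

where $o_\ell(1)\to0$ as $\ell\to\infty$ with $a$ fixed.

So each $G\in\mathcal E_n$ has at least $\exp(n[\mathsf s+K\log a-o_\ell(1)-o(1)])$ quantized labelings. Their empirical processes converge to $\mathrm{law}(Q(W))$, since $W_o$ has a density and $Q$ is continuous almost everywhere. Apply (7) and $\mathbb P(\mathcal E_n)=e^{-o(n)}$. Letting $n\to\infty$, $\varepsilon\to0$ and $\ell\to\infty$ gives

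$$\mathrm H(\lfloor aW\rfloor_{B_{k+1}})-\tfrac d2\mathrm H(\lfloor aW\rfloor_{E_k})\ge\mathsf s+K\log a .$$

These entropies are finite because $W$ is square-integrable. By Rényi's theorem [18], $\mathrm H(\lfloor aW\rfloor_F)-K|F|\log a\to\mathsf h(W_F)$ as $a\to\infty$. The $\log a$ terms cancel, and the lemma follows. ∎

We next introduce coordinates for solutions of (5). Let $\zeta_j$ be a root of $(d-1)\zeta^2-\lambda_j\zeta+1=0$, with equal roots chosen for equal frequencies. Since $\lambda_j\in J$, we have $|\zeta_j|^2=\frac1{d-1}$ and $\zeta_j+\bar\zeta_j=\frac{\lambda_j}{d-1}$. Put $D=\operatorname{diag}(\zeta_j)$. For a complex solution $Z$ of (5), define *messages* in $\mathbb C^K\cong\mathbb R^{2K}$ by

$$y^j_{u\to v}=\frac{Z^j_u-\zeta_jZ^j_v}{\sigma_j},\qquad\sigma_j^2=\frac{d^2-\lambda_j^2}{d(d-1)} .$$

Equation (5) gives

$$y_{v\to w}=D\sum_{u\sim v,\ u\ne w}y_{u\to v}. \tag{8}$$

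For $F=B_k$ with $k\ge1$, the *boundary messages* are the $m_F=d(d-1)^{k-1}$ inward messages from the outer sphere. For $F=e$, they are the $m_F=2$ messages along the edge. The *solution space* of $F$ consists of the signals on $F$ that satisfy (5) at its interior vertices.

**Lemma C.3 (Messages).** *The boundary messages determine a solution on $F$. If $Z$ has independent centered real and imaginary parts with the same covariance (3), distinct boundary messages are uncorrelated as real vectors. If both parts are standard waves, the boundary messages are independent standard Gaussian vectors.*

*Proof.* On an edge, the first claim follows from $\zeta_j^2\ne1$. On a ball, (8) determines all inward messages. The identity $\sigma_j\sum_{u\sim o}y^j_{u\to o}=(\zeta_j^{-1}-\zeta_j)Z^j_o$ then gives $Z_o$, and the other values follow by moving outward.

All pseudo-covariances $\mathbb E[y\,y'^{\top}]$ vanish, because the real and imaginary parts are independent with equal covariance. Components with different frequencies are uncorrelated by (3). At a common frequency $\lambda$, take two boundary messages of a ball whose heads are at distance $l$. Their Hermitian covariance is proportional to

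$$\varphi_\lambda(l+2)-\tfrac{\lambda}{d-1}\varphi_\lambda(l+1)+\tfrac1{d-1}\varphi_\lambda(l)=0 .$$

The edge case follows from the star case and (8). Finally, $1-\frac{\lambda_j}{d-1}\varphi_{\lambda_j}(1)+\frac1{d-1}=\sigma_j^2$, which gives the normalization. ∎

Thus the solution space has dimension $m_F$ per component, and a standard wave is nondegenerate on it. Let $Y$ be a standard wave with frequencies $\Lambda$, independent of $X$. Define the mutual information

$$I_F(t)=I(X_F;\ \sqrt t\,X_F+Y_F).$$

Let $I'_F(t)$ be the same quantity for a Gaussian process $X'$ with the covariance of $X$. By (3) and the maximum-entropy property of Gaussians,

$$I_F(t)\le I'_F(t)=\tfrac{m_F}2\log\det(\mathrm{Id}+t\Sigma). \tag{9}$$

Equality holds exactly when $\sqrt t\,X_F+Y_F$ is Gaussian.

We also use the I-MMSE identity [12]. For a square-integrable vector $V$ and independent standard Gaussian $N$,

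$$I(V;\sqrt t\,V+N)=\tfrac12\int_0^t\mathbb E\big|V-\mathbb E[V\mid\sqrt s\,V+N]\big|^2\,ds .$$

**Lemma C.4 (Information inequalities).** *For all $t>0$ and $k\ge1$,*

$$I_{B_1}(t)\ge\tfrac d2I_e(t),\qquad I_{B_{k+1}}(t)\ge(d-1)\,I_{B_k}(t).$$

*Proof.* Write $\mathsf h(F)$ for the entropy of an invariant process on $F$. Submodularity gives

$$\mathsf h(B_{k+1})\le d\,\mathsf h(E_k)-(d-1)\mathsf h(B_k),\qquad \mathsf h(E_k)\le2\mathsf h(B_k)-\mathsf h(E_{k-1}).$$

With $V_k=\frac d2\mathsf h(E_k)-(d-1)\mathsf h(B_k)$, these read $S_k\le V_k\le S_{k-1}$.

By Lemma C.2, all $S_k$ and $V_k$ are at least $\mathsf s$ for $W=\sqrt t\,X+Y^\eta$. By Lemma C.1, they are all at most $\mathsf s$ for $Y^\eta$. Now use

$$\mathsf h(W_F)-\mathsf h(Y^\eta_F)=I(X_F;W_F),\qquad S_k+V_k=\mathsf h(B_{k+1})-(d-1)\mathsf h(B_k).$$

Subtracting proves both inequalities with noise $Y^\eta$ in place of $Y$.

We now let $\eta\to0$, working in one component and dropping its index. The density of $\rho$ vanishes only like a square root at the endpoints. Hence $1/\alpha=\int((x-\lambda)^2+\eta^2)^{-1}d\rho\to\infty$. Since $\int(x-\lambda)^2P\,d\rho\le\alpha$, the covariance of $Y^\eta$ converges to that of $Y$.

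Let $N$ collect the residuals $((A_T-\lambda)Y^\eta)_v$ at the interior vertices of $F$. With $z=\lambda+i\eta$,

$$(A_T-\lambda)^2P(A_T)=\alpha\big(\mathrm{Id}+\eta\operatorname{Im}(z-A_T)^{-1}\big),\qquad (A_T-\lambda)P(A_T)=-\alpha\operatorname{Re}(z-A_T)^{-1}.$$

So $\operatorname{Cov}N=\alpha(\mathrm{Id}+O(\eta))$ and $\operatorname{Cov}(N,Y^\eta_F)=O(\alpha)$. The vector $\widetilde Y=Y_F^\eta-\mathbb E[Y^\eta_F\mid N]$ lies in the solution space and is independent of $N$. Its covariance is $\operatorname{Cov}Y_F^\eta-O(\alpha)$, which tends to $\operatorname{Cov}Y_F$.

Since $X$ has zero residuals, observing $W_F$ is equivalent to observing $N$ and $\sqrt t\,X_F+\widetilde Y$. Hence $I(X_F;W_F)=I(X_F;\sqrt t\,X_F+\widetilde Y)$. For small $\eta$, the covariance of $\widetilde Y$ lies between $(1-\varepsilon)\operatorname{Cov}Y_F$ and $(1+\varepsilon)\operatorname{Cov}Y_F$. By data processing, this information lies between $I_F(\frac t{1+\varepsilon})$ and $I_F(\frac t{1-\varepsilon})$. The function $I_F$ is continuous by I-MMSE, so the inequalities pass to the limit. ∎

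**Lemma C.5 (Gaussian stars).** *For some $t>0$, the vector $(\sqrt t\,X+Y)_{B_1}$ is Gaussian.*

*Proof.* **Step 1: equality of estimators.** Let $X'$ be as in (9), and let $Y'$ be a second standard wave, with all four processes independent. Consider the complex observation

$$Z=\sqrt t\,(X+iX')+(Y+iY').$$

Its information about $X+iX'$ on $F$ is $\hat I_F=I_F+I'_F$. By (9) and Lemma C.4, $\hat I_{B_1}\ge\frac d2\hat I_e$.

Let $y_1,\dots,y_d$ be the messages of $Z$ into $o$. Let $y_i'=D\sum_{l\ne i}y_l$ be the reverse messages. By Lemma C.3, the star $(y_1,\dots,y_d)$ and each edge $(y_i,y_i')$ are observations in standard Gaussian noise.

Let $m_i^\star$ and $m_i^e$ be the conditional means of the $i$-th incoming message of $X+iX'$, given the star and given the $i$-th edge. Reversing an edge swaps its two messages, so they have the same mean-square error given the edge. Each edge observation is a function of the star observation. I-MMSE and the Pythagorean identity therefore give

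$$0\ge\tfrac d2\hat I_e(1)-\hat I_{B_1}(1)=\tfrac12\int_0^1\sum_{i=1}^d\mathbb E|m_i^\star-m_i^e|^2\,dt .$$

Fix $t\in(0,1)$ at which the integrand vanishes.

Let $f_\star$ and $f_e$ be the densities of the star and edge messages. As Gaussian convolutions, they are smooth and positive, and their logarithms grow at most quadratically. The same holds for their marginals. Tweedie's formula gives $\sqrt t\,m_i^\star=y_i+\nabla_i\log f_\star$, and likewise for the edge. Hence, everywhere,

$$\nabla_i\log f_\star(y_1,\dots,y_d)=(\nabla_1\log f_e)\big(y_i,\ D(\bar y-y_i)\big),\qquad\bar y=\sum_ly_l. \tag{10}$$

All derivatives are real derivatives on $\mathbb R^{2K}$, and we view $D$ as a real linear map.

**Step 2: the mixed Hessian is constant.** Put $\mathbf H(y,y')=\nabla_1\nabla_2\log f_e(y,y')$. Differentiate (10) for $i=1$ in $y_2$, and for $i=2$ in $y_1$. Symmetry of second derivatives gives

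$$\mathbf H\big(y_1,D(\bar y-y_1)\big)D=\Big[\mathbf H\big(y_2,D(\bar y-y_2)\big)D\Big]^\top .$$

Because $d\ge3$, the variables $y_1$, $y_2$ and $\bar y$ vary freely. So $\mathbf H(y,y')$ depends only on $\bar y=y+D^{-1}y'$.

Edge reversal gives $f_e(y,y')=f_e(y',y)$. So $\mathbf H(y,y')$ also depends only on $y'+D^{-1}y$. These two linear forms are coordinates on $\mathbb R^{4K}$, since $\zeta_j^2\neq1$. Therefore $\mathbf H$ is constant.

**Step 3: the messages are independent.** By Step 2, $\log f_e(y,y')$ is the sum of a function of $y$, a function of $y'$, and $y^\top\mathbf Hy'$. Let $f$ be the common marginal density. Functions of one variable have the same integral under $f_e$ and $f\otimes f$, so

$$\int(f_e-f\otimes f)\log\frac{f_e}{f\otimes f}=\sum_{a,b}\mathbf H_{ab}\operatorname{Cov}(y_a,y'_b).$$

The right side is zero by Lemma C.3. The integrand on the left is nonnegative, so $f_e=f\otimes f$. Now (10) says $\nabla_i\log f_\star=\nabla\log f(y_i)$. Thus $y_1,\dots,y_d$ are i.i.d.

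**Step 4: the messages are Gaussian.** The message $y_1$ has the same law as $y_1'=D(y_2+\dots+y_d)$. Iterating $m$ times, it has the law of

$$\big(\sqrt{d-1}\,D\big)^m\cdot(d-1)^{-m/2}\sum_{l=1}^{(d-1)^m}y^{(l)},$$

where the $y^{(l)}$ are i.i.d. copies of $y_1$. They are centered and square-integrable. The matrix in front is unitary, so it converges along a subsequence. The central limit theorem shows that $y_1$ is Gaussian. Hence $Z_{B_1}$ is Gaussian, and so is its real part. ∎

### C.2 Completion of the proof

**Attainable processes are Gaussian.** Take $t$ from Lemma C.5, so that $I_{B_1}(t)=I'_{B_1}(t)$. Lemma C.4 and (9) give

$$I_{B_k}(t)\ge(d-1)^{k-1}I'_{B_1}(t)=I'_{B_k}(t).$$

Equality therefore holds in (9) on every ball, and $\sqrt t\,X+Y$ is a Gaussian process. Dividing characteristic functions shows that $X$ is Gaussian. By Lemma A.1, it is a wave.

**Uniformity over encodings.** Suppose that, along a subsequence, with probability at least $c>0$ some narrow-band $x$ has $\operatorname{dist}(\mu_{G,x},\mathcal W)\ge c$. The pairs $(\Lambda,\mu)$ with $\mu$ invariant and of second moment at most $M$ form a compact space.

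For each $m$, cover this space by finitely many balls of radius $1/m$. For large enough $n_m$, the pigeonhole principle gives one ball that contains such a pair $(\Lambda,\mu_{G,x})$ with probability at least $e^{-n_m/m}$. We may also require on this event that at most a $1/m$ fraction of the $m$-balls of $G$ are not trees.

Pass to a subsequence along which the centers converge to some $(\Lambda,\mu)$. Since $\delta_n\to0$, the law $\mu$ satisfies (5). It is thus attainable, and belongs to $\mathcal W$. This contradicts $\operatorname{dist}(\mu,\mathcal W)\ge c$.

**Independence from the features.** Condition on a tree-like sequence $G_n$. Fix a test function $\chi$ and $\gamma,\eta>0$. Choose $O(1/\eta)$ intervals of length $4\eta$ such that each $[\lambda-\eta,\lambda+\eta]$ with $\lambda\in J$ lies in one of them. The density of $\rho$ is bounded, so each corresponding spectral subspace has dimension at most $(C\eta+o(1))n$.

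Every column of a narrow-band signal is within $\delta_n/\eta$ of one of these subspaces. The narrow-band signals therefore have a $(\gamma+o(1))$-net in $\|\cdot\|_n$ that depends only on $G$. The logarithm of its size is at most

$$K(C\eta+o(1))\,n\log\big(1+2\sqrt{KM}/\gamma\big).$$

Choose $\eta$ so that this is below $c_\chi\gamma^2n/2$ for large $n$. By Lemma A.2 and a union bound, with probability tending to one,

$$\big|\mu_{G,(\xi,x)}(\chi)-(\mathrm{iid}\otimes\mu_{G,x})(\chi)\big|\le\gamma+o(1)$$

throughout the net. Both terms are Lipschitz in $x$ for $\|\cdot\|_n$. So the bound $O(\gamma)+o(1)$ holds for all narrow-band $x$. Since $\gamma$ and $\chi$ are arbitrary, Theorem 3 follows. ∎

## Appendix D. Proof of Theorem 4

Write $\psi_k=\sqrt n\,u_k$, with eigenvalue $\lambda_k$. We use the following case of [13, Theorem 1.2]. For each compact interval in the interior of $J$, with probability tending to one, every $\psi_k$ with eigenvalue in that interval satisfies

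$$\tfrac1n\sum_v\psi_k(v)^4\le4. \tag{11}$$

By diagonalization and Friedman's theorem, there is $\kappa_n\to0$ such that, with probability tending to one, each $k\ge2$ is of one of two kinds. Either $\lambda_k$ is within $\kappa_n$ of an endpoint of $J$, or $\lambda_k\in J$ and (11) holds. Call the indices that are not of the first kind *bulk*.

Fix $\gamma>0$. Write $x=x'+x''$, where $x''$ collects the bulk terms with $|w_k|\le\gamma$.

**The large and edge terms.** The signal $x'$ is the sum of two edge bands and at most $M/\gamma^2$ single eigenvector terms. Listing these separately gives a narrow-band signal with boundedly many channels. By Theorem 3, $\mu_{G,(\xi,x')}$ is within $o(1)$ of $\mathrm{iid}\otimes\mathcal G_M$.

**The small terms.** Condition on everything except the signs in $x''$. All sums below run over its indices. Let $\pi,\pi'$ be independent random covering maps, and fix a ball $F\subset T$. Then

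$$\big(x''(\pi a),\,x''(\pi'a)\big)_{a\in F}=\sum_k\epsilon_kV_k,\qquad V_k=\big(\psi_k(\pi a)w_k,\ \psi_k(\pi'a)w_k\big)_{a\in F}.$$

We need three estimates, with expectations over $\pi$ and $\pi'$. Write $\beta_k=w_k^jw_k^l$ for fixed channels $j,l$. Constants may depend on $F$, $K$ and $M$.

First, (11) gives $\mathbb E\sum_k|V_k|^3\le C\gamma$.

Second, orthonormality gives

$$\mathbb E\Big(\sum_k\beta_k\,\psi_k(\pi a)\,\psi_k(\pi'b)\Big)^2=\sum_k\beta_k^2\le M\gamma^2 .$$

Third, with $R_k=\psi_k(\pi a)\psi_k(\pi b)-\varphi_{\lambda_k}(|ab|)$, we claim

$$\mathbb E\Big|\sum_k\beta_kR_k\Big|\le C\gamma+o(1). \tag{12}$$

We have $\mathbb ER_k=0$ by Lemma A.1, and $\mathbb ER_k^2\le C$ by (11). Let $\tilde R_k$ be $R_k$ clipped to $[-1/\gamma,1/\gamma]$. Then $\mathbb E|R_k-\tilde R_k|\le C\gamma$, and so $|\mathbb E\tilde R_k|\le C\gamma$.

By Theorem 3, every subsequential limit of pairs $(\psi_k,\psi_{k'})$ with distinct bulk indices is a Gaussian wave. By (11), covariances pass to the limit. Orthogonality then makes the two components independent. Hence $|\mathbb E\tilde R_k\tilde R_{k'}|\le C\gamma^2+o(1)$, uniformly over $k\ne k'$. It follows that $\mathbb E(\sum_k\beta_k\tilde R_k)^2\le C\gamma^2+o(1)$, which proves (12).

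**Conclusion.** Let $X''\in\mathcal G_M$ be an independent Gaussian process with spectral measure $\sum_kw_kw_k^\top\delta_{\lambda_k}$. For a test function $\chi$ depending on $F$, put

$$m_\chi=\mathbb E\,\chi(\xi\circ\pi,\ x'\circ\pi+X'').$$

Apply Lindeberg replacement to $\chi$, and to the product of $\chi$ evaluated along $\pi$ and along $\pi'$. By the first estimate, replacing the signs with standard Gaussians costs $O(\gamma)$. By the other two estimates and Gaussian interpolation, replacing the resulting covariance with that of two independent copies of $X''$ costs $O(\gamma)+o(1)$.

Thus, over the signs, the first two moments of $\mu_{G,(\xi,x)}(\chi)$ are within $C_\chi\gamma+o(1)$ of $m_\chi$ and $m_\chi^2$. Its mean-square distance from $m_\chi$ is therefore $O_\chi(\gamma)+o(1)$. The law that defines $m_\chi$ does not depend on $\chi$, and it is within $o(1)$ of $\mathrm{iid}\otimes\mathcal G_{2M}$. Sum over the test functions, let $n\to\infty$, and then let $\gamma\to0$. ∎

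## Appendix E. Proofs of the Applications

### E.1 Proof of Corollary 5

Rahman and Virág [16] prove that, for $d\ge d_0(\varepsilon)$, every independent set of $T$ that is a factor of i.i.d. seeds has density at most $(1+\varepsilon/2)\frac{\log d}d$.

Let $U$ indicate that the root belongs to the repaired set. A local algorithm followed by the repair rule is such a factor, so $\mathrm{Loc}(U)\le(1+\varepsilon/2)\frac{\log d}d$. Theorems 3 and 4 and Corollary 2 bound the expected size over the sampled labels. McDiarmid's inequality shows that the realized size is within $o(n)$ of this expectation with probability tending to one. ∎

### E.2 Proof of Corollary 6

By [14, Theorem 1.1], the $K$ largest nontrivial eigenvalues of $A$ tend to $2\sqrt{d-1}$. The same theorem shows that, with independent random signs, the PE at a fixed node converges in distribution to $N(0,\mathrm{Id})$. By symmetry, this also holds at a uniformly random node.

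By Theorem 3, every subsequential limit in distribution of $\mu_{G,x}$ is a wave of frequency $2\sqrt{d-1}$ with a possibly random covariance $\Sigma$. Comparing characteristic functions at the root gives

$$\mathbb E\,e^{-u^\top\Sigma u/2}=e^{-|u|^2/2}\quad\text{for all }u .$$

Using this for $u$ and $\sqrt2\,u$ shows that $e^{-u^\top\Sigma u/2}$ has variance zero. Hence $\Sigma=\mathrm{Id}$ almost surely. The standard wave is invariant under sign changes of its channels, so the limit is the same for any choice of signs.

The input process therefore has a deterministic limit in probability. Suppose the states at one layer have a deterministic limit. Then so do the empirical key–value measures, and (6) applied to that layer gives a deterministic limit for the next. Induction over the layers proves the first claim. The second follows from $\mathrm{Val}(\mathbf p)=\mu_{G,\mathbf p}(\widehat U)+o(1)$. ∎
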